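# Negative ridge regularization with dependent features: a sharp threshold at condition number $17+12\sqrt2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tsigler and Bartlett (2023) bounded the risk of ridge regression on sub-Gaussian data without assuming independent coordinates. They required instead that the Gram matrix of the tails of the data have condition number at most a constant $L$. Their theorem that the optimal regularization is negative (given small noise, small signal in the tail and a jump in effective rank) still assumes independence. We show that it extends to their general setting, with constants depending on $L$, if and only if $L<17+12\sqrt2$. From that value on, there are noiseless problems with two spikes and all the signal on a spike, in which a positive penalty beats interpolation and every admissible negative penalty. For sufficiently strong spikes, the largest advantage of a positive penalty is a factor of $(1+o(1))L/256$ as $L\to\infty$. With no bound on $L$, its largest order in noiseless spiked models with a flat tail is $p/n$. On Gaussian data with the same covariance and signal as our example, a negative penalty wins by a factor of that order.

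## 1 Introduction

### 1.1 Motivation and our contribution

In overparameterized regression, many directions of small variance act together as a ridge penalty on the few directions of large variance. When the noise is small, this implicit penalty can be too strong, and it pays to cancel part of it with a negative explicit one.

Tsigler and Bartlett (2023), henceforth TB, proved a version of each half of this explanation. Their upper bounds on the risk allow dependent coordinates and need only a bound $L$ on the condition number of the tail Gram matrix. Their theorem on negative regularization (their Section 8) assumes independent coordinates, which they use to bring the penalty very close to its critical value. One might expect independence to affect only the size of the gain, and the sign of the best penalty to be the same for every $L$.

We show that this expectation fails, and locate the failure. All the results concern sub-Gaussian data.

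1. TB's conditions, with suitable constants, force a negative optimal penalty under a condition number bound $L$ exactly when $L<17+12\sqrt2\approx33.97$ (Theorems 1 and 2). The positive part holds for every fixed signal that meets those conditions.
2. Under the same conditions and with sufficiently strong spikes, a positive penalty can beat all non-positive ones by a factor of $(1+o(1))L/256$. The constant $1/256$ is sharp (Theorem 3).
3. Two noiseless problems can share their covariance and signal, while negative regularization wins by a factor of order $p/n$ in one and positive regularization wins by that order in the other. For noiseless spiked models with a flat tail, no larger order is possible (Theorem 4).

Section 2 gives the setup and Section 3 explains the mechanism. Section 4 states the results, and Section 5 proves them using three lemmas whose proofs are in the appendices. Section 6 compares them with earlier work.

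### 1.2 Related work

The split into a spiked part and a tail comes from Bartlett et al. (2020). Work on negative penalties falls roughly into two groups.

The first group determines the sign of the optimal penalty. Kobak et al. (2020) treat a single spike, Wu and Xu (2020) and Patil et al. (2024) work in proportional asymptotics, and TB give non-asymptotic conditions. All these results assume independent whitened coordinates.

The second group studies other ways of undoing the implicit penalty on Gaussian data. Freeman (2025) rescales the interpolator, and Zhao (2026) stops a negatively shifted gradient descent early.

Our examples build on an observation of Shamir (2022): the lengths of the tails act as weights on the observations. We return to these works in Section 6.

## 2 Ridge regression setup

### 2.1 Data and excess risk

The rows of $X\in\mathbb R^{n\times p}$, $p>n$, are i.i.d. copies of a centered vector $x$ with covariance $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$, where $\lambda_1\ge\dots\ge\lambda_p>0$. We assume that $\Sigma^{-1/2}x$ has sub-Gaussian norm at most $\sigma_x$, meaning that $\mathbb E\exp(\langle w,\Sigma^{-1/2}x\rangle^2/\sigma_x^2)\le2$ for all unit $w$. The responses are $y=X\theta^*+\varepsilon$. The noise is independent of $X$ and has i.i.d. centered entries of variance $\sigma_\varepsilon^2$.

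Write $\mu_n(\cdot)$ for the smallest eigenvalue of an $n\times n$ matrix. We call $\lambda$ *admissible* if $\lambda>-\mu_n(XX^\top)$; this is the range considered by TB. For such $\lambda$ let
$$\hat\theta_\lambda=X^\top(XX^\top+\lambda I)^{-1}y,\qquad R(\lambda)=\mathbb E_\varepsilon\|\hat\theta_\lambda-\theta^*\|_\Sigma^2 .$$
We compare the following two functions of $X$, with infima over admissible values:
$$R_-=\inf_{\lambda\le0}R(\lambda),\qquad R_+=\inf_{\lambda\ge0}R(\lambda).$$
Both ranges include interpolation. Thus $R_-<R_+$ says that a negative penalty beats every non-negative one, and $R_+<R_-$ says that a positive penalty beats every non-positive one.

### 2.2 Assumptions

The subscripts $0{:}k$ and $k{:}\infty$ select the first $k$ coordinates and the remaining ones. Put
$$G=X_{k:\infty}X_{k:\infty}^\top,\qquad T=\sum_{i>k}\lambda_i,\qquad \rho_j=\frac{\sum_{i>j}\lambda_i}{n\lambda_{j+1}},\qquad \mathcal B=\|\theta^*_{0:k}\|^2_{\Sigma_{0:k}^{-1}}\frac{T^2}{n^2}.$$

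**CondNum$(k,\delta,L)$.** With probability at least $1-\delta$, the matrix $G$ is positive definite and has condition number at most $L$.

**Spiked$(k,b,c)$.** We have $k=\min\{j:\rho_j>b\}$, $1\le k<n/c$, $\rho_k>c$, $\mathcal B>0$, and
$$\max\Big\{\|\theta^*_{k:\infty}\|^2_{\Sigma_{k:\infty}},\ \ \sigma_\varepsilon^2\frac kn,\ \ \sigma_\varepsilon^2\frac{n\sum_{i>k}\lambda_i^2}{T^2}\Big\}\le\frac{\mathcal B}{c}.$$

The first is TB's main assumption, taken at $\lambda=0$. The second collects the hypotheses of their theorem on negative regularization. That theorem provides $b$ and $c$, depending on $\sigma_x$, for which Spiked$(k,b,c)$ and independence of the coordinates make the optimal penalty negative with probability at least $1-ce^{-n/c}$. There the risk is averaged over independent random signs of the coordinates of $\theta^*$.

Since $\rho_{k-1}\le b$, we have $n\lambda_k\ge T/b$. So a small $b$ means strong spikes.

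## 3 The story of the tail as a matrix-valued penalty

Define
$$Z=X_{0:k}\Sigma_{0:k}^{-1/2},\qquad \Gamma=(n\Sigma_{0:k})^{-1},\qquad u=\tfrac1n\Sigma_{0:k}^{-1/2}\theta^*_{0:k},\qquad r=X_{k:\infty}\theta^*_{k:\infty}+\varepsilon,$$
and let $\zeta(\lambda)=\Sigma_{0:k}^{1/2}(\theta^*-\hat\theta_\lambda)_{0:k}$ be the error in the spiked part.

Suppose that $\lambda$ is admissible and $E=(G+\lambda I)^{-1}$ exists. The vector $\alpha=(XX^\top+\lambda I)^{-1}y$ satisfies $\alpha=E(Z\zeta+r)$ and $Z^\top\alpha=n(u-\Gamma\zeta)$. This gives TB's basic identity in the form
$$\big(\Gamma+\tfrac1nZ^\top EZ\big)\zeta=u-\tfrac1nZ^\top Er,\qquad (\hat\theta_\lambda)_{k:\infty}=X_{k:\infty}^\top E(Z\zeta+r).\tag{1}$$

Under our assumptions the terms containing $r$ are negligible, and $Z/\sqrt n$ is close to the isometry $U=Z(Z^\top Z)^{-1/2}$. Lemma 5 will show that $R(\lambda)$ is close to $\|v(\lambda)\|^2$, where
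$$v(\lambda)=(\Gamma+M)^{-1}u,\qquad M=U^\top EU.$$

If $M$ is a multiple of the identity, the tail acts as a scalar penalty and $\|v(\lambda)\|$ increases with $\lambda$. In general $(\Gamma+M)^{-1}$ still increases in the Loewner order, but its square need not. With $M_2=U^\top E^2U$ and $w=(\Gamma+M)^{-1}v$, we have
$$\frac12\frac{d}{d\lambda}\|v(\lambda)\|^2=\langle M_2w,(M+\Gamma)w\rangle.\tag{2}$$
For strong spikes $\Gamma$ is small. The question is then whether the compressions of $E$ and $E^2$ can map one vector to two vectors at an obtuse angle. The answer is governed by
$$\kappa(L)=1-2\Big(\frac{\sqrt L-1}{\sqrt L+1}\Big)^2,$$
which decreases on $[1,\infty)$ and vanishes at
$$L_*=(1+\sqrt2)^4=17+12\sqrt2 .$$

## 4 Main results

Let
$$b_-(L)=\kappa(L)\,\frac{8(L^2+1)}{L(L^2-1)^2},\qquad b_+(L)=\Big(\frac{L+1}{L-1}\Big)^2 .$$

**Theorem 1 (Below the threshold).** *Fix $1<L<L_*$ and $0<b<b_-(L)$. There is $c$, depending only on $\sigma_x,L,b$, such that under CondNum$(k,\delta,L)$ and Spiked$(k,b,c)$, with probability at least $1-\delta-ce^{-n/c}$,*
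$$R_-\le(1-1/c)\,R_+ .$$
*This holds for fixed $\theta^*$, and also for the risk averaged over random signs of its coordinates.*

Call a problem a *two-spike problem* if $\sigma_x\le3$, $\lambda_3=\dots=\lambda_p$, there is no noise, and $\theta^*$ is a multiple of $e_1$ or $e_2$. Averaging over signs does not change the risk of such a problem.

**Theorem 2 (At and above the threshold).** *Fix $L>1$ and $b>0$, and suppose that $L\ge L_*$ or $b>b_+(L)$. There is $C=C(L,b)$ with the following property. For every $c>0$ and $n>\max(C,2c)$, some two-spike problem satisfies Spiked$(2,b,c)$ and CondNum$(2,Ce^{-n/C},L)$, and with probability at least $1-Ce^{-n/C}$,*
$$R_-\ge(1+1/C)\,R_+ .$$

So for $\sigma_x\ge3$, constants $b,c$ that make TB's conclusion true under CondNum exist if and only if $L<L_*$.

The restriction on $b$ in Theorem 1 is also needed. Both $b_-(L)$ and $b_+(L)$ equal $(4+o(1))/(L-1)^2$ as $L\to1$. Hence, for a prescribed large $b$, the critical condition number is $1+(2+o(1))/\sqrt b$.

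The next theorem measures how strongly the conclusion can be reversed.

**Theorem 3 (Size of the reversal).** *Fix $L>1$ and $\epsilon\in(0,1)$.*

*(a) There are $b,c>0$, depending only on $\sigma_x,L,\epsilon$, such that under CondNum$(k,\delta,L)$ and Spiked$(k,b,c)$, with probability at least $1-\delta-ce^{-n/c}$,*
$$R_-\le R(0)\le(1+\epsilon)\big(1+\sqrt L/16\big)^2R_+ .$$

*(b) If $L>10$, then for every $b>0$ the conclusion of Theorem 2 holds with $(1-\epsilon)L/256$ in place of $1+1/C$, and with $C=C(L,b,\epsilon)$.*

TB's bias bound is non-decreasing in $\lambda$. Part (b) limits every bound of that shape: if $\Phi$ is non-decreasing and $\Phi\le R\le C'\Phi$ on $[0,\infty)$ in these examples, then $C'\ge(1-\epsilon)L/256$.

Finally, we drop CondNum.

**Theorem 4 (No bound on the condition number).**

*(a) There is an absolute constant $C$ such that, for all $n\ge C$, $p\ge Cn$ and all sufficiently large $\Lambda$ (depending on $n,p$), some two-spike problem with $\Sigma=\operatorname{diag}(\Lambda,\Lambda,1,\dots,1)$ and $\theta^*=e_1$ satisfies*
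$$R_-\ge\frac{p}{Cn}R_+$$
*with probability at least $1-Ce^{-n/C}$.*

*(b) There is $c=c(\sigma_x)$ such that, for every noiseless problem with $\lambda_{k+1}=\dots=\lambda_p$ and $k<n/c$, the following holds with probability at least $1-ce^{-n/c}$. If $XX^\top$ is invertible, then $R(0)\le c(p/n)\min(R_-,R_+)$.*

For Gaussian data with the covariance and signal of part (a), the lower and upper risk bounds in TB's Section 8 give $R_+\gtrsim\mathcal B$ and $R_-\lesssim\mathcal Bn/p$ with high probability. Changing the distribution while keeping $\Sigma$ and $\theta^*$ therefore moves $R_-/R_+$ from order $n/p$ to order $p/n$. By part (b), these are the two extremes.

## 5 Structure of the proof

We use Hoeffding's and Bernstein's inequalities, and the following result (Vershynin, 2012, Theorem 5.39).

**Fact.** If an $N\times d$ matrix has independent isotropic rows of sub-Gaussian norm at most $\sigma$, then with probability at least $1-2e^{-t^2/C}$ all its singular values are within $C\sqrt d+t$ of $\sqrt N$. Here $C=C(\sigma)$.

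### 5.1 Upper bounds

Write $\mu=\mu_n(G)$. The first lemma, proved in Appendix A, contains all the probability needed for Theorems 1 and 3(a).

**Lemma 5.** *Fix $L\ge1$, $b>0$ and $\eta\in(0,1/2)$. There is $c=c(\sigma_x,L,b,\eta)$ such that under CondNum$(k,\delta,L)$ and Spiked$(k,b,c)$, with probability at least $1-\delta-ce^{-n/c}$, the spectrum of $G$ lies in $[\mu,L\mu]$ with $\mu>0$, we have $\mu\|\Gamma\|\le(1+\eta)b$, and*
$$\big|\sqrt{R(\lambda)}-\|v(\lambda)\|\big|\le\eta\|v(\lambda)\|\qquad\text{for all }\lambda\ge-\mu/2 .$$
*The same holds when $R$ and $\|v\|^2$ are averaged over random signs of $\theta^*$.*

The threshold comes from the next inequality.

**Lemma 6.** *Let $E$ be symmetric with spectrum in $[a,\ell a]$, where $a>0$ and $1\le\ell\le L_*$. Let $U^\top U=I$, $M=U^\top EU$ and $M_2=U^\top E^2U$. Then $\langle M_2w,Mw\rangle\ge\kappa(\ell)a^3\|w\|^2$ for all $w$.*

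**Proof.** By scaling, take $a=\ell^{-1/2}$. Then $E+E^{-1}$ has spectrum in $[2,s]$, where $s=\ell^{1/2}+\ell^{-1/2}$. Put $f=EUw$ and $g=UU^\top E^2Uw$. Direct multiplication gives
$$\langle g,f\rangle=\langle M_2w,Mw\rangle,\qquad\langle g,Ef\rangle=\|g\|^2,\qquad\langle g,E^{-1}f\rangle=\|f\|^2 .$$
Therefore
$$2\|f\|\|g\|\le\langle g,(E+E^{-1})f\rangle\le\frac{s+2}2\langle g,f\rangle+\frac{s-2}2\|f\|\|g\| .$$
It follows that $\langle g,f\rangle\ge\frac{6-s}{s+2}\|f\|\|g\|=\kappa(\ell)\|f\|\|g\|$. Finally, $\|f\|\ge a\|w\|$ and $\|g\|\ge a^2\|w\|$. ∎

**Proof of Theorem 1.** The function
$$\varphi(\ell)=(\ell-1)b_-(\ell)=\kappa(\ell)\cdot\frac{\ell^2+1}{\ell^2-1}\cdot\frac8{\ell(\ell+1)}$$
is positive and decreasing on $(1,L_*)$. Choose $t,\eta_0\in(0,1/2)$ so small that $L'=(L-t)/(1-t)<L_*$ and $(1+\eta_0)b(L-1)<\varphi(L')$. Work on the event of Lemma 5 with $\eta\le\eta_0$.

For $\lambda\ge-t\mu$, the spectrum of $E$ lies in $[a,\ell a]$, where
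$$a=\frac1{L\mu+\lambda},\qquad \ell=\frac{L\mu+\lambda}{\mu+\lambda}\in(1,L'],\qquad \frac1a=\frac{\ell\mu(L-1)}{\ell-1}.$$
Put $\tau=a^2(\ell^2+1)/2$, so that $\|M_2-\tau I\|\le a^2(\ell^2-1)/2$. By polarization,
$$\langle M_2w,\Gamma w\rangle\ge-\frac{\|(M_2-\tau I)w\|_\Gamma^2}{4\tau}\ge-\|\Gamma\|\,a^2\frac{(\ell^2-1)^2}{8(\ell^2+1)}\|w\|^2 .$$
Combining this with (2) and Lemma 6 gives
$$\frac12\frac d{d\lambda}\|v\|^2\ge\kappa(\ell)a^3\Big(1-\frac{\mu\|\Gamma\|(L-1)}{\varphi(\ell)}\Big)\|w\|^2\ge c_0a^3\|w\|^2,\tag{3}$$
where $c_0>0$ depends only on $L$ and $b$. Thus $\|v\|$ increases on $[-t\mu,\infty)$.

On $[-t\mu,0]$ we have $a\ge1/(L\mu)$ and $\|w\|\ge\mu\|v\|/(2b+2)$. Integrating (3) gives $\|v(-t\mu)\|\le\vartheta\|v(0)\|$ for some $\vartheta=\vartheta(L,b)<1$. Both conclusions hold for every $u$, so they survive averaging over signs. Lemma 5 now yields
$$\sqrt{R_-}\le\vartheta\,\frac{1+\eta}{1-\eta}\sqrt{R_+},$$
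and it remains to take $\eta$ small. ∎

When $k=1$, the right side of (2) is always at least $a^3w^2$, so this proof works for all $L$ and $b$. A counterexample therefore needs at least two spikes.

For Theorem 3 we compare two values of $\lambda$ directly. The following lemma is proved in Appendix B.

**Lemma 7.** *Let $G$ have spectrum in $[1,L]$, let $U^\top U=I$, and put $F_\lambda=(U^\top(G+\lambda I)^{-1}U)^{-1}$. Then $\|F_0F_\lambda^{-1}\|\le1+\sqrt L/16$ for all $\lambda\ge0$.*

**Proof of Theorem 3(a).** Work on the event of Lemma 5 and scale so that $\mu=1$. Then $\|\Gamma\|\le2b$. Take $b<1/(6L)$. For $\lambda\ge2L$,
$$\|v(\lambda)\|\ge\frac{\|u\|}{2b+1/(2L)}\ge L\|u\|\ge\|v(0)\| .$$
For $0\le\lambda\le2L$, we have $F_\lambda u=(I+F_\lambda\Gamma)v(\lambda)$ and $\|F_\lambda\Gamma\|\le6bL$. Lemma 7 then gives
$$\|v(0)\|\le\frac{1+6bL}{1-6bL}\big(1+\sqrt L/16\big)\|v(\lambda)\| .$$
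Taking $b$ and $\eta$ small finishes the proof. ∎

**Proof of Theorem 4(b).** Scale so that $\lambda_p=1$, and put $\Delta=\theta^*-\hat\theta_0$. This vector lies in $\ker X$, while every $\hat\theta_\lambda$ lies in the row space of $X$. Hence $\|\Delta\|^2\le\|\theta^*-\hat\theta_\lambda\|^2\le R(\lambda)$. By the Fact, with the stated probability,
$$\tfrac n4\|\Delta_{0:k}\|^2_{\Sigma_{0:k}}\le\|X_{0:k}\Delta_{0:k}\|^2=\|X_{k:\infty}\Delta_{k:\infty}\|^2\le Cp\|\Delta\|^2 .$$
So $R(0)\le(1+4Cp/n)R(\lambda)$ for every admissible $\lambda$. ∎

### 5.2 Lower bounds: the construction

The data fall into $m\in\{2,3\}$ classes. Each class has its own direction in the plane of the spikes and its own tail length. The ingredients are:

- nonzero vectors $a_1,\dots,a_m$ in a Euclidean plane, with $\sum_ja_ja_j^\top=I$;
- a nonzero vector $u$ in that plane;
- squared tail lengths $0<D_1<\dots<D_m$, with average $\bar D$;
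- parameters $\beta\ge0$, $\gamma>0$ and $P>0$.

Set
$$\Gamma=\beta uu^\top+\gamma I,\qquad\Sigma_{0:2}=(n\Gamma)^{-1},\qquad\theta^*_{0:2}=n\Sigma_{0:2}^{1/2}u,\qquad\theta^*_{2:\infty}=0,\qquad\sigma_\varepsilon=0 .$$
Divide the tail coordinates into $m$ blocks of sizes $\lceil PD_j\rceil$. To draw $x$, choose a class $J$ uniformly and put $x_{0:2}=\pm\sqrt m\,\Sigma_{0:2}^{1/2}a_J$. Fill block $J$ with entries $\pm P^{-1/2}$ and the other blocks with zeros. All signs are independent and uniform.

The covariance is $\operatorname{diag}(\Sigma_{0:2},(mP)^{-1}I)$, and $\theta^*$ is one of its eigenvectors. Given $J$, a unit linear functional of $\Sigma^{-1/2}x$ is a Rademacher sum of variance at most $m$, so we may take $\sigma_x=\sqrt{8m/3}<3$. For large $P$ this is a two-spike problem in a suitable orthonormal basis.

We have $\rho_0,\rho_1\le2/n+T\|\Gamma\|$ and $\rho_2=(p-2)/n$, and $T\to\bar D$ as $P\to\infty$. Suppose that
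$$\beta\|u\|^2\bar D<b.\tag{4}$$
Then Spiked$(2,b,c)$ holds once $\gamma$ is small, $n>2c$ exceeds a constant independent of $c$, and $P$ is large.

The matrix $G$ is block diagonal, with one block $G_j$ for the $n_j$ observations of class $j$. Fix $\eta\in(0,1/2)$ with $(1+\eta)D_1<(1-\eta)D_2$. Let $\mathcal E_\eta$ be the event that, for every $j$,
$$|mn_j/n-1|\le\eta,\qquad(1-\eta)D_jI\preceq G_j\preceq(1+\eta)D_jI .$$
Apply Hoeffding's inequality to the $n_j$, and the Fact to the transposed sign matrices. This gives a constant $C_\eta\ge\max(12,2/\eta)$, depending only on $\eta$, such that
$$\mathbb P(\mathcal E_\eta)\ge1-C_\eta e^{-n/C_\eta}\qquad\text{if } n\ge C_\eta\text{ and }PD_1\ge C_\eta n.$$
We assume these two inequalities from now on. On $\mathcal E_\eta$, the condition number of $G$ is at most $\frac{1+\eta}{1-\eta}D_m/D_1$.

Next we describe the error by a function of $m$ variables. For $d\in\mathbb R^m$ with $d_2,\dots,d_m>0$, let
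$$N=\Gamma+\sum_{j\ge2}\frac{a_ja_j^\top}{d_j},\qquad q=a_1^\top N^{-1}a_1,\qquad v_\gamma(d)=N^{-1}u-\frac{a_1^\top N^{-1}u}{d_1+q}N^{-1}a_1 .\tag{5}$$
If $d_1>0$, then $v_\gamma(d)=(\Gamma+\sum_ja_ja_j^\top/d_j)^{-1}u$. In all our examples $N$ remains positive definite at $\gamma=0$, so $v_0$ is defined too.

Let $Q_\eta(\lambda)$ be the set of $d$ with $d_j=(\alpha_jD_j+\lambda)/\alpha_j'$ for some $\alpha_j,\alpha'_j\in[1-\eta,1+\eta]$. Let $Q_\eta$ be the union of these sets over $-(1+\eta)D_1\le\lambda\le0$.

The next lemma, proved in Appendix C, covers all admissible negative penalties, including those for which $G+\lambda I$ is indefinite.

**Lemma 8.** *On $\mathcal E_\eta$ the following hold.*

*(a) There is a continuous path $d(\lambda)\in Q_\eta(\lambda)$, $\lambda\ge0$, such that $R(\lambda)\le(1+\eta)\|v_\gamma(d(\lambda))\|^2$.*

*(b) Let $\|w\|\le1$, $\psi(d)=\langle w,v_0(d)\rangle$ and $\psi_0>0$. Suppose that at $\gamma=0$, everywhere on $Q_\eta$,*
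$$d_1+q>0,\qquad\partial\psi/\partial d_1<0,\qquad\psi>\psi_0 .$$
*Then $R_-\ge\psi_0^2$ whenever $\gamma<\gamma_0$. Here $\gamma_0>0$ is deterministic and does not depend on $n$ or $P$.*

For Theorem 2 it suffices to check these conditions on the segment $Q_0=\{D+\lambda\mathbf 1:-D_1\le\lambda\le0\}$.

**Corollary 9.** *Suppose that (4) holds, $D_m/D_1<L$, $\partial\psi/\partial d_1<0$ on $Q_0$, and*
$$\min_{Q_0}\psi>\|v_0(D+\lambda_+\mathbf 1)\|\quad\text{for some }\lambda_+>0 .$$
*Then the conclusion of Theorem 2 holds.*

**Proof.** On $Q_0$ we have $d_1\ge0$ and $q>0$. By compactness, all the strict inequalities persist on $Q_\eta$ and $Q_\eta(\lambda_+)$ for small $\eta$, with a fixed margin. Choose $\eta$, then $\gamma$, then $n$ and $P$, and apply Lemma 8. ∎

### 5.3 Lower bounds: three examples

**Proof of Theorem 2 when $b>b_+(L)$.** Choose $L'\in(1,L)$ with $b>b_+(L')$. Take $m=2$, $a_j=e_j$, $D=(1,L')$ and $u=(1,1)/\sqrt2$. With $\Delta=(L'-1)/2$ we have $b_+(L')=\bar D^2/\Delta^2$. So we can choose $\beta$ with
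$$\bar D/\Delta^2<\beta<b/\bar D,$$
and (4) holds. Writing $\bar d=(d_1+d_2)/2$, we find $v_0(d)=d/(\sqrt2(1+\beta\bar d))$.

Take $w=D/\|D\|$. At $d=D+\lambda\mathbf 1$,
$$\psi=\frac{\sqrt2}{\|D\|}\cdot\frac{\bar D\bar d+\Delta^2}{1+\beta\bar d},\qquad\bar d=\bar D+\lambda .$$
This has a negative derivative in $\lambda$, because $\bar D<\beta\Delta^2$. Hence $\min_{Q_0}\psi=\psi(D)=\|v_0(D)\|$. Since $w$ is the direction of $v_0(D)$, the function $\|v_0(D+\lambda\mathbf 1)\|$ has the same negative derivative at $\lambda=0$. This provides $\lambda_+$.

Finally, on $Q_0$ the derivative $\partial\psi/\partial d_1$ has the sign of $D_1-\beta\Delta^2-\beta\bar d\Delta$, which is negative. Corollary 9 applies. ∎

The other two examples have three classes. Take $\nu\in\mathbb R^3$ with nonzero coordinates, and use the plane $\nu^\perp$. Let $a_j$ and $u$ be the projections onto this plane of $e_j$ and of a vector $h$ not parallel to $\nu$. For $g\in\mathbb R^3$ put
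$$\xi_g=\frac{\sum_jd_jg_j\nu_j}{\sum_jd_j\nu_j^2},\qquad f(d)=\operatorname{diag}(d)(h-\xi_h\nu).$$
Then $f\perp\nu$, and $\sum_ja_j\langle a_j,f\rangle/d_j=u$ when all $d_j>0$. The Sherman–Morrison formula and differentiation give the following identities of rational functions:
$$v_0(d)=\frac{f(d)}{1+\beta\langle h,f(d)\rangle},\qquad\frac{\partial}{\partial d_j}\langle g,f\rangle=(g_j-\xi_g\nu_j)(h_j-\xi_h\nu_j).\tag{6}$$
When $\beta=\gamma=0$, the relation $\sum_j\nu_ja_j=0$ also gives $d_1+q=\nu_1^{-2}\sum_jd_j\nu_j^2$.

**Proof of Theorem 2 when $L\ge L_*$.** Let $\omega=1+\sqrt2$, so that $\omega^2+\omega^{-2}=6$ and $\omega^4=L_*$. Take $\beta=b/32$ and
$$D^*=(\omega^{-2},1,\omega^2),\quad\nu=(\omega,\sqrt2,-\omega^{-1}),\quad h=(-\omega,\sqrt2,\omega^{-1}),\quad g=(-\omega^{-1},\sqrt2,\omega).$$
Consider $d=D^*+t\mathbf 1$ with $-\omega^{-2}\le t\le1$. Then $\sum_jd_j\nu_j^2=4+8t$, and
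$$\xi_h=\frac{-t}{1+2t},\qquad\xi_g=\frac{-1}{1+2t},\qquad\langle g,f\rangle=8+\frac{8t^2}{1+2t},\qquad\langle h,f\rangle=\frac{4(1+t)(1+3t)}{1+2t}.$$
The last function is positive. By (6), its derivative in $t$ is $\|h-\xi_h\nu\|^2>0$. Also $f(D^*)=g$ and $\|g\|^2=8$.

Take $w=g/\sqrt8$, so that
$$\psi=\frac{\langle g,f\rangle}{\sqrt8\,(1+\beta\langle h,f\rangle)}.$$
For $t\le0$ the numerator is at least its value at $t=0$, and the denominator is at most its value there. Thus $\psi\ge\psi(D^*)=\|v_0(D^*)\|$ for $t\le0$.

At $t=0$ the derivative of $\psi$ in $t$ is negative, and it equals the derivative of $\|v_0\|$. So $\|v_0(D^*+t_+\mathbf 1)\|<\psi(D^*)$ for some $t_+\in(0,1)$.

By (6), throughout the range of $t$,
$$\frac{\partial\langle g,f\rangle}{\partial d_1}=-\Big(\frac\omega{1+2t}-\frac1\omega\Big)\frac{\omega(1+t)}{1+2t}<0,\qquad\frac{\partial\langle h,f\rangle}{\partial d_1}\ge0 .$$
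Hence $\partial\psi/\partial d_1<0$.

Now set $D=D^*+\tau\mathbf 1$, with $\tau\in(0,t_+)$ so small that $\psi>\|v_0(D^*+t_+\mathbf 1)\|$ for all $t\in[-\omega^{-2},\tau]$. Then $D_3/D_1<L_*\le L$. Condition (4) holds because $\|u\|^2\le8$ and $\bar D<4$. Corollary 9 applies with $\lambda_+=t_+-\tau$. ∎

**Proof of Theorems 3(b) and 4(a).** For $L'\ge10$ take $\beta=0$ and
$$D=(1,9,L'),\qquad\nu=\big(\sqrt3,\,1,\,\sqrt{12/L'}\big),\qquad h=(3,-\sqrt3,0),\qquad w=a_3 .$$
Condition (4) holds for every $b>0$. With $z=d_3/L'$, formula (6) gives
$$\psi(d)=f_3(d)=\sqrt{L'}\;\frac{6z(d_2-3d_1)}{3d_1+d_2+12z}.$$
Below, $\eta$ is smaller than an absolute constant, and the constants in $O(\eta)$ are absolute. In particular, they do not depend on $L'$.

*Non-positive penalties.* On $Q_0$ the denominator lies in $[18,24]$, and
$$z(d_2-3d_1)\ge(1-|\lambda|/10)(6+2|\lambda|)\ge6 .$$
On $Q_\eta$ the triple $(d_1,d_2,z)$ is within $O(\eta)$ of a triple from $Q_0$. So on $Q_\eta$ we have $d_1+q>0$ and $\psi\ge(3/2-O(\eta))\sqrt{L'}$. The derivative $\partial\psi/\partial d_1$ has the sign of $-z(2d_2+12z)$, which is negative. Lemma 8(b) gives $R_-\ge(9/4-O(\eta))L'$ for small $\gamma$.

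*A good positive penalty.* Along the path of Lemma 8(a),
$$d_2(\lambda)-3d_1(\lambda)=6-2\lambda+O(\eta)\qquad\text{for }\lambda\in[2,4].$$
By continuity this vanishes at some $\lambda_+=3+O(\eta)$. There $\xi_h=0$, so $\|v_0\|=6d_1=24+O(\eta)$. As $\gamma\to0$, $v_\gamma$ converges to $v_0$ uniformly on $\bigcup_{\lambda\in[2,4]}Q_\eta(\lambda)$. Hence $R_+\le576+O(\eta)$ for small $\gamma$.

Together, on $\mathcal E_\eta$ and for all sufficiently small $\gamma$,
$$R_-\ge(1-O(\eta))\frac{L'}{256}R_+ .\tag{7}$$

For Theorem 3(b), take $\eta$ small and $L'=L(1-\eta)/(1+\eta)$.

For Theorem 4(a), fix an absolute $\eta$ for which the first factor in (7) is at least $1/2$. Take $P=\lceil C_\eta n\rceil$ and $L'=(p-2)/P-10$. The dimension is then exactly $p$. If $p\ge Cn$ with $C$ large, then $L'\ge\max(10,p/(2P))$. Rescaling $x$ and $\theta^*$ does not change $R_-/R_+$, and it gives the stated covariance with $\Lambda=3P/(n\gamma)$. ∎

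## 6 Comparison to other works

Theorem 1 removes both independence and the random signs from TB's theorem on the sign of the penalty. It guarantees a gain by a constant factor. TB's bounds give an unbounded gain under independence, and we make no such claim for dependent data.

The criteria of Wu and Xu (2020) and Patil et al. (2024) for in-distribution risk depend only on the covariance, the signal, the noise level and $p/n$. Wu and Xu show that a positive penalty can be optimal without noise when the signal favors the *small* eigenvalues. In our examples the signal lies entirely on a spike. Theorem 4, together with the Gaussian case, shows that no criterion in those quantities alone can decide the sign for all sub-Gaussian designs.

Shamir (2022) used the weights induced by tail lengths to show that interpolation can be inconsistent in misspecified models. Our examples are exactly linear and noiseless, so reweighting does not change the least squares target. It changes the direction of the shrinkage error, and increasing $\lambda$ can cancel the largest component of that error.

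It is classical that the symmetrized product of two positive matrices can be indefinite (Strang, 1962). The number $17+12\sqrt2$ also appears as the threshold for convexity of a product of two positive quadratic forms (Lin and Sinnamon, 2011); we do not use that result. The chord bound in Appendix B is the usual tool for Kantorovich-type inequalities. Using only $F_0\preceq F_\lambda$, the inequality of Fujii et al. (1997) would give the factor $(L+1)^2/(4L)$ in Theorem 3(a), which is asymptotically 64 times too large.

## 7 Conclusions

A bounded condition number lets one treat the tail as a scalar penalty when bounding the risk up to constants. It does not always let one do so when choosing the sign of the penalty. Under TB's conditions with strong spikes, the scalar picture is guaranteed to give the right sign exactly when $L<17+12\sqrt2$.

Two questions remain open. We have located the critical value of $b$ sharply only as $L\to1$ and for $L\ge L_*$. We also do not know whether the reversal occurs for standard kernels on natural input distributions.

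## Appendix A. Proof of Lemma 5

Let $\eta'\in(0,1/2)$ be chosen below, and put $W=(Z^\top Z/n)^{1/2}$ and $S=\sum_{i>k}\lambda_i^2$. For large $c$, with probability at least $1-\delta-ce^{-n/c}$, the event in CondNum holds together with
$$\|W-I\|\le\eta',\qquad|\operatorname{tr}G-nT|\le\eta nT,$$
$$\operatorname{tr}(X_{k:\infty}\Sigma_{k:\infty}X_{k:\infty}^\top)\le2nS,\qquad\|X_{k:\infty}\theta^*_{k:\infty}\|^2\le2n\|\theta^*_{k:\infty}\|^2_{\Sigma_{k:\infty}}.$$
The first bound is the Fact. The other three follow from Bernstein's inequality, since each concerns a sum of $n$ i.i.d. variables whose sub-exponential norm is at most $\sigma_x^2$ times their mean.

On this event $T/(2L)\le\mu\le(1+\eta)T$. Since $\|\Gamma\|=1/(n\lambda_k)\le b/T$, we get $\mu\|\Gamma\|\le(1+\eta)b$.

Fix $\lambda\ge-\mu/2$. Below, $C$ depends only on $L$ and $b$, and $\|\cdot\|_*$ is the root mean square of the Euclidean norm over the noise. The matrix $E$ has norm at most $2/\mu$ and condition number at most $2L$. Hence
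$$\|v\|\ge\frac{\|u\|}{\|\Gamma\|+\|E\|}\ge\frac{T\|u\|}{b+4L}=\frac{\sqrt{\mathcal B}}{b+4L}.\tag{8}$$

**Spiked part.** Put $\hat M=Z^\top EZ/n=WMW$. By (1),
$$\zeta-v=(\Gamma+\hat M)^{-1}(M-\hat M)v-Hr,\qquad H=\tfrac1n(\Gamma+\hat M)^{-1}Z^\top E .$$
We have $\|M-\hat M\|\le3\eta'\|E\|$ and $\|(\Gamma+\hat M)^{-1}\|\le8L/\|E\|$. So the first term has norm at most $C\eta'\|v\|$, and $\|H\|\le C/\sqrt n$. As $H$ has rank at most $k$,
$$\|Hr\|_*^2\le C\big(\|\theta^*_{k:\infty}\|^2_{\Sigma_{k:\infty}}+\sigma_\varepsilon^2k/n\big)\le C\mathcal B/c .$$
With (8), this gives $\|\zeta-v\|_*\le C(\eta'+c^{-1/2})\|v\|$.

**Tail.** Put $H'=\Sigma_{k:\infty}^{1/2}X_{k:\infty}^\top E$. Then
$$\|H'\|^2\le\frac{4L\lambda_{k+1}}\mu\le\frac C{n\rho_k}\le\frac C{nc},\qquad\|H'\|_F^2\le\frac{CnS}{T^2}.$$
By (1), the error in the tail is
$$H'\big(Z\zeta+X_{k:\infty}\theta^*_{k:\infty}+\varepsilon\big)-\Sigma_{k:\infty}^{1/2}\theta^*_{k:\infty}.$$
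By Spiked$(k,b,c)$ and (8), each of its four terms has $\|\cdot\|_*$-norm at most $Cc^{-1/2}\|v\|$.

Thus $|\sqrt{R(\lambda)}-\|v\||\le C(\eta'+c^{-1/2})\|v\|$. Choose $\eta'$ small, and then $c$ large.

For random signs, take root mean squares over the signs as well. The only probabilistic bound that changes is the one for $\|X_{k:\infty}\theta^*_{k:\infty}\|^2$. Its average is $\sum_{j\le n}\sum_{i>k}X_{ji}^2(\theta_i^*)^2$, to which Bernstein's inequality applies in the same way. ∎

## Appendix B. Proof of Lemma 7

Assume $\lambda>0$, and put $l=1+\lambda$, $h=L+\lambda$ and $F=F_\lambda$. The spectrum of $F$ lies in $[l,h]$. The formula
$$w^\top F_\lambda w=\min\{\alpha^\top(G+\lambda I)\alpha:U^\top\alpha=w\}$$
shows that $F_0\preceq F-\lambda I$.

For $x\in[l,h]$,
$$(x-\lambda)(lh-\lambda x)-Lx=\lambda(x-l)(h-x)\ge0,$$
so $1/(x-\lambda)\le(lh/x-\lambda)/L$. Apply this to $G+\lambda I$, compress by $U$ and invert. The result is $F_0\succeq LF(lhI-\lambda F)^{-1}$. Hence $0\preceq F-\lambda I-F_0\preceq\Delta(F)$, where
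$$\Delta(x)=x-\lambda-\frac{Lx}{lh-\lambda x}=\frac{\lambda(x-l)(h-x)}{lh-\lambda x}.$$
We can therefore write
$$F_0=F-\lambda I-\tfrac12\Delta(F)+\tfrac12\Delta(F)^{1/2}Y\Delta(F)^{1/2},\qquad\|Y\|\le1 .$$
Since $0\le\Delta(x)\le x-\lambda$, it follows that
$$\|F_0F^{-1}\|\le1+\frac12\Big(\max_{[l,h]}\Delta(x)\cdot\max_{[l,h]}\frac{\Delta(x)}{x^2}\Big)^{1/2}.$$

For the first maximum, put $t=lh-\lambda x>0$. Then
$$\lambda\Delta(x)=Ll+h-t-\frac{Llh}t\le\big(\sqrt{Ll}-\sqrt h\big)^2\le L(\sqrt l-1)^2,$$
where the last step uses $L\le h\le Ll$.

For the second, $(h-x)/(lh-\lambda x)\le1/l$ and $(x-l)/x^2\le1/(4l)$. So $\Delta(x)/x^2\le\lambda/(4l^2)$. Altogether,
$$\|F_0F^{-1}\|\le1+\sqrt L\,\frac{\sqrt l-1}{4l}\le1+\frac{\sqrt L}{16}.$$
The last inequality is an equality at $\lambda=3$, the penalty used in the third example. ∎

## Appendix C. Proof of Lemma 8

Let $s_j\in\mathbb R^{n_j}$ be $\sqrt{m/n}$ times the vector of signs of the spiked parts in class $j$. The rows of $Z$ in that class form the matrix $\sqrt n\,s_ja_j^\top$, and $\|s_j\|^2\in[1-\eta,1+\eta]$. Here $r=0$. So whenever $\lambda$ is admissible and $G+\lambda I$ is invertible, (1) reads
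$$\Big(\Gamma+\sum_jt_ja_ja_j^\top\Big)\zeta=u,\qquad t_j=s_j^\top(G_j+\lambda I)^{-1}s_j .\tag{9}$$

**(a)** For $\lambda\ge0$ set $d_j(\lambda)=1/t_j$. This path is continuous, lies in $Q_\eta(\lambda)$, and satisfies $\zeta=v_\gamma(d(\lambda))$. By (1), the squared error in the tail is
$$\frac{\|X_{2:\infty}^\top EZ\zeta\|^2}{mP}\le\frac{\|Z\zeta\|^2}{mP\mu}\le\frac{(1+\eta)n}{mP(1-\eta)D_1}\|\zeta\|^2\le\eta\|\zeta\|^2 .$$

**(b)** Since $n_1\ge2$, there is a unit vector supported on class 1 and orthogonal to $s_1$. Testing $XX^\top$ on it gives $\mu_n(XX^\top)\le(1+\eta)D_1$. Thus every admissible $\lambda$ exceeds $-(1+\eta)D_1$, and $G_j+\lambda I\succ0$ for $j\ge2$.

Fix an admissible $\lambda\le0$ and define
$$d_1=\frac{s_1^\top(G_1+\lambda I)s_1}{\|s_1\|^4},\qquad d_j=\frac1{t_j}\quad(j\ge2).$$
Then $d\in Q_\eta$. Let $N$ and $q$ be as in (5).

By the Woodbury formula, eliminating the classes $j\ge2$ from $XX^\top+\lambda I$ leaves the Schur complement
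$$K=G_1+\lambda I+q\,s_1s_1^\top .$$
It is positive definite because $\lambda$ is admissible. If $G_1+\lambda I$ is invertible, then $s_1^\top K^{-1}s_1=t_1/(1+qt_1)$, and (9) gives
$$\zeta=N^{-1}u-(s_1^\top K^{-1}s_1)(a_1^\top N^{-1}u)\,N^{-1}a_1 .\tag{10}$$
By continuity in $\lambda$, (10) also holds at the finitely many remaining admissible values. The Cauchy–Schwarz inequality gives
$$s_1^\top K^{-1}s_1\ge\frac{\|s_1\|^4}{s_1^\top Ks_1}=\frac1{d_1+q}.\tag{11}$$

By (5), the hypothesis $\partial\psi/\partial d_1<0$ says that $(a_1^\top N^{-1}u)(a_1^\top N^{-1}w)<0$ on $Q_\eta$ at $\gamma=0$. The set $Q_\eta$ is compact and deterministic. So for $\gamma$ below some deterministic $\gamma_0$, this product remains negative and $\langle w,v_\gamma(d)\rangle>\psi_0$ on all of $Q_\eta$. Then (10) and (11) give
$$\sqrt{R(\lambda)}\ge\langle w,\zeta\rangle\ge\langle w,v_\gamma(d)\rangle>\psi_0 .\qquad∎$$
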